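# Beyond the Power Schedule: Tight Worst-Case Bounds for Search with an Unknown PRM Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Power Backtrack SMC searches a persistent pool of prefixes using process reward model (PRM) scores raised to a scheduled power. We ask how far better schedules and better backtracking rules can go in the worst case. In our model, traces have $H$ steps, final answers are checked exactly, and one step raises the success probability by a factor of at most $C$. At each depth, some unknown power $\beta\in[1,B]$ of the PRM covers the correct prefixes within a factor $\kappa$. For $H\ge128$, $C\ge4$ and $44\le\kappa\le C^{H/16}$, we determine the number of generated steps needed to find a correct trace, up to an absolute constant.

For fixed $C,\kappa$ and arbitrary scores in $[0,1]$, the cost is $\Theta(H^2)$ if the power is known, $\Theta(H^{5/2})$ if it is known within a factor of two, and $\Theta(H^3)$ if $B\ge e^H$. With a fixed number $d$ of PRMs, $B\ge2$, powered log-scores of range $\Theta(H)$ and $\kappa\ge4\cdot11^d$, the cost is $\Theta(H^{2+d/2})$. The lower bounds allow arbitrary backtracking, and a frontier-only sampler attains them. On these classes, a persistent pool therefore improves the worst-case cost by at most a constant factor.

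## 1 Introduction

PRM-guided search spends its tokens on prefixes that a reward model considers promising. Tran et al. [1] observe that pruning by imperfect scores can permanently remove correct prefixes. Their Power Backtrack SMC (PB-SMC) responds in two ways. It keeps historical prefixes in a persistent pool, and it resamples toward $p(z)r(z)^{\beta_t}$, where $p$ is the generator's probability, $r$ is the PRM score and $\beta_t$ follows an increasing schedule. They report better accuracy per token and prove consistency for this proxy target as the number of particles tends to infinity.

The schedule is needed because the right scale of the scores is unknown. Too small a power leaves rare correct prefixes unsampled. Too large a power gives the budget to over-scored incorrect prefixes, which [1] calls *blockers*. Existing finite-budget guarantees for SMC [3, 4] assume that a suitably scaled score is supplied.

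Suppose, then, that some power of the PRM is good but we do not know which. One might hope to identify it during the search, or to repair a wrong choice cheaply by backtracking. We show that neither is possible in the worst case. For scores with no positive lower bound, a factor-two uncertainty in the power multiplies the optimal cost by order $\sqrt H$.

**Contributions.** We assume bounded step coverage, coverage of correct prefixes by some power, and exact checking of final answers (Section 3).

- For one PRM, Theorem 1 gives matching bounds in all five parameters of the problem, with no logarithmic gap. The lower bound covers every selection rule and memory update in the framework of [1].
- For $d$ PRMs with powered log-scores of range $\Theta(H)$, Theorem 2 shows that each unknown power costs a further factor $\sqrt H$.
- The upper bounds come from Envelope SMC, which discards its history and resamples by the pointwise maximum of all the powered distributions.

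## 2 Related Work

**Sequential Monte Carlo.** Guarantees for particle search on trees go back to Aldous and Vazirani [7]. The closest recent work is by Golowich et al. [3]. They show that SMC samples accurately with $O(H^3)$ expansions under bounded step coverage and $\chi^2$ error, and with $\widetilde O(H^2)$ expansions under two-sided uniform accuracy. They also prove that myopic filters need $\Omega(\log H/\log\log H)$ particles. Zhu and Lu [4] obtain $O(H^2)$ expansions for Bellman error $O(1/H)$, and exponential lower bounds for constant Bellman error. These results concern sampling with a given score. Our lower bounds hold for the easier task of finding one correct trace, and our upper bounds do not need the correct power.

**Backtracking in LLMs.** VGB [2] corrects verifier errors by a random walk on the prefix tree. Azarmehr et al. [5] study algorithms that can resume from any observed state, which is our access model. They find the optimal algorithm when hitting times are known, and prove an exponential lower bound when those times are adversarially perturbed. Neither work treats an unknown power.

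**Unknown calibration.** For complete responses and costly verification, Dughmi et al. [6] show that an unknown monotone relation between score and correctness costs only a constant factor. In our stepwise model, even an unknown power has a polynomial cost.

**Techniques.** The envelope is Shtarkov's normalized maximum likelihood [8], known in importance sampling as sensitivity sampling [9]. Its weight correction is that of the auxiliary particle filter [10]. The first estimate in Lemma 2 is the argument behind $1/k$ sampling [11]. The square roots parallel adaptive cooling schedules [12] and Rissanen's $n^{d/2}$ law [13]. Lemma 3 uses the parametrization of Minty [14], and Lemma 6 uses the standard change of measure for bandits [15]. Our contribution is the tight search complexity, including hard instances in which the costs of the horizon and of the power multiply.

## 3 Problem Setup

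### 3.1 Prefixes, values and powered scores

A trace consists of $H$ steps from a finite alphabet, generated from a prompt $x_0$. Write $p(z)$ for the probability of a prefix $z$, and $\phi\in\{0,1\}$ for the correctness of a complete trace. Let $V(z)$ be the probability that a continuation of $z$ drawn from $p$ is correct, and assume $V_0=V(x_0)>0$. The first $h$ steps of a correct trace have law
$$\sigma_h(z)=p(z)V(z)/V_0 .$$

There are $d$ PRMs, each with scores in $\{0\}\cup[R_{\min},1]$, where $0\le R_{\min}<1$. For $\beta\in[1,B]^d$, put $r(z)^\beta=\prod_k r_k(z)^{\beta_k}$. The powered distribution on prefixes of length $h$ is
$$\pi_h^\beta(z)=\frac{p(z)r(z)^\beta}{Z_h(\beta)},\qquad Z_h(\beta)=\sum_{\operatorname{len}(z)=h}p(z)r(z)^\beta .$$
For $d=1$, this is the target of PB-SMC conditioned on length. We make two assumptions.

- **(A1) Step coverage.** $V(zx)\le CV(z)$ whenever $p(x\mid z)>0$.
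- **(A2) Some power works.** For each $1\le h<H$, there is $\beta_h\in[1,B]^d$ with $Z_h(\beta_h)>0$ and $\sigma_h\le\kappa\,\pi_h^{\beta_h}$.

Assumption (A1) is the action-level coverage of [3]. Assumption (A2) is one-sided, so it allows blockers. Put
$$L=H\ln C,\qquad X=\ln(1/R_{\min})\in(0,\infty].$$
Applying (A1) along a correct trace gives $V_0\ge e^{-L}$.

### 3.2 Search algorithms and their cost

An *expansion* selects the prompt or any previously generated incomplete prefix $z$. It returns a step $x\sim p(\cdot\mid z)$ and the scores of $zx$. If $zx$ is complete, it also returns $\phi(zx)$.

An algorithm may be randomized and adaptive, and it has unlimited memory. It *succeeds* if it generates a correct trace. The master algorithm of [1], with $N$ children per round and $T$ rounds, is such an algorithm with $N(T+1)$ expansions.

Let $Q_d$ be the smallest expansion budget with which one algorithm succeeds with probability at least $2/3$ on every instance satisfying (A1) and (A2). The algorithm knows $H,C,\kappa,B,R_{\min}$, but not the powers $\beta_h$. We work in the range
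$$H\ge128d,\qquad C\ge4,\qquad 4\cdot11^d\le\kappa\le C^{H/16},\qquad 1\le B<\infty. \tag{1}$$

## 4 The Cost of an Unknown Power

### 4.1 One PRM

Put $t=L/X$, with $t=0$ if $X=\infty$, and define
$$\Delta=\ln\frac{B+t}{1+t},\qquad \Gamma=1+\sqrt{L\min\{L,\Delta\}} .$$

**Theorem 1 (One unknown power).** *Let $d=1$ and assume (1). Then*
$$Q_1=\Theta\big(\kappa CH^2\,\Gamma\big)$$
*with absolute constants. A frontier-only algorithm attains the upper bound. Conversely, every algorithm using $n$ expansions succeeds with probability $O\big(n/(\kappa CH^2\Gamma)\big)$ on some instance satisfying (A1) and (A2) with the same power at every depth.*

The factor $\Gamma$ is the price of not knowing the power. For fixed $C$ and $\kappa$, it gives the following costs.

| Powers | Nonzero scores | Optimal cost |
|---|---|---|
| $B=1$ (known power) | any $R_{\min}$ | $\Theta(H^2)$ |
| $B=2$ | no floor | $\Theta(H^{5/2})$ |
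| $2\le B=O(H)$ | fixed $R_{\min}>0$ | $\Theta(H^2\sqrt B)$ |
| $B\ge e^H$ | no floor | $\Theta(H^3)$ |

The analysis in [1] assumes a positive score floor, and its schedule adds up to a constant to the power in each round. Over $\Theta(H)$ rounds this corresponds to $B=\Theta(H)$ in the third row, where the optimal cost is again $\Theta(H^{5/2})$.

### 4.2 Several PRMs

**Theorem 2 ($d$ unknown powers).** *Assume (1) and $B\ge2$, and suppose that $R=BX$ satisfies $1\le R<\infty$. There are constants $c_d,c_d'>0$, depending only on $d$, such that*
$$c_d\,\kappa CH^2\min\{R,L\}^{d/2}\ \le\ Q_d\ \le\ c_d'\,\kappa CH^2R^{d/2}.$$
*A frontier-only algorithm attains the upper bound. The lower bound holds even with the same power vector at every depth.*

Here $R$ bounds the range of each powered log-score. The two bounds match when $R=O(L)$. For fixed $d,C,\kappa$ and $R=\Theta(H)$, they give $Q_d=\Theta(H^{2+d/2})$.

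## 5 Algorithm and Hard Instances

### 5.1 Envelope SMC

Envelope SMC does not estimate the power. It gives each prefix the largest share that any admissible power would give it. A cap prevents it from following prefixes that are too rare to matter.

**Algorithm 1 (Envelope SMC with $N$ particles).**

1. Form $\mathcal P_1$ by expanding the prompt $N$ times. Give each child weight $1/N$.
2. For $h=1,\dots,H-1$, write $\mathcal P_h=\{(z_i,w_i)\}$ and do the following.
   - Put $\widehat Z_h(\beta)=\sum_iw_ir(z_i)^\beta$.
   - Set $\psi_i=0$ if $z_i$ has a zero score. Otherwise set
     $$\psi_i=\min\Big\{e^L,\ \max_{\beta\in[1,B]^d}\frac{r(z_i)^\beta}{\widehat Z_h(\beta)}\Big\}.$$
   - Put $S_h=\sum_iw_i\psi_i$, and stop if $S_h=0$.
   - Draw $N$ parents independently with probabilities $w_i\psi_i/S_h$, and expand each once.
   - Give each child of $z_i$ weight $S_h/(N\psi_i)$. These children form $\mathcal P_{h+1}$.
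3. Return a correct trace from $\mathcal P_H$ if there is one.

The algorithm uses at most $NH$ expansions. Computing $\psi_i$ amounts to maximizing a concave function of $\beta$ and needs no model calls. Appendix A shows that $N$ of order $\kappa CH$ times the envelope mass $S_h$ suffices, and then bounds that mass.

### 5.2 Why backtracking cannot avoid the cost

The hard instances have two main parts. The first is a *ladder* that divides prefixes into tracks. Higher tracks are rarer and have higher scores, and each track holds a constant share of the powered distribution for its own power. For $B=2$, the ladder has about $\sqrt L$ tracks, adjacent tracks differing in probability by a factor of about $e^{\sqrt L}$. One secret track contains all the correct traces.

The second part makes testing a track expensive. A correct prefix is distinguished only by a slightly higher chance of surviving each step. At first the relative advantage is of order $1/H$, so detecting it takes order $CH^2$ expansions. Later stages halve in length, which makes an expansion four times as informative. Each stage also adds a secret four-way choice, which makes a given prefix four times less likely to be correct. These effects cancel, so no depth offers a cheaper test. Appendix B gives the proof.

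## 6 Conclusion

Under (A1) and (A2), we determined the worst-case cost of search with one unknown PRM power. In that model, no schedule or persistent pool improves on Envelope SMC by more than a constant factor. Narrowing the range of possible powers can save a polynomial factor.

These are worst-case results with exact final checking. They do not contradict the measured gains in [1], and backtracking may help greatly on particular instances. We have not optimized constants or run experiments. For $d\ge2$ and $R\gg L$, our bounds do not match.

## References

[1] D. Tran, D. A. Le, N. Luu, Q. Pham, T. Pham, H. Bui. Beyond the frontier: Stochastic backtracking for efficient test-time scaling. arXiv:2605.25143, 2026.

[2] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[3] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

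[4] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[5] A. Azarmehr, S. Behnezhad, A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.

[6] S. Dughmi, M. Haghifam, Y. H. Kalayci. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.

[7] D. Aldous, U. Vazirani. "Go with the winners" algorithms. FOCS, 1994.

[8] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

[9] M. Langberg, L. J. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[10] M. K. Pitt, N. Shephard. Filtering via simulation: Auxiliary particle filters. *JASA*, 1999.

[11] B. Hesselbo, R. B. Stinchcombe. Monte Carlo simulation and global optimization without parameters. *Physical Review Letters*, 1995.

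[12] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 2009.

[13] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 1996.

[14] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

## Appendix A. Analysis of Envelope SMC

Let $W_h$ be the total weight of $\mathcal P_h$. If the algorithm stops early, all later pools are taken to be empty.

### A.1 From envelope mass to success probability

**Lemma 1 (Particle budget).** *Assume (A1) and (A2). Suppose that $S_h\le\bar S$ whenever $W_h\le6$, for a constant $\bar S\ge1$. If $N\ge24\kappa CH\bar S$, then Algorithm 1 succeeds with probability at least $2/3$.*

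*Proof.* Treat the prompt as a pool $\mathcal P_0$ with weight one and $\psi=S_0=1$. Let $\mathcal F_h$ be the history through $\mathcal P_h$. For $f\ge0$, the sampling rule gives
$$\mathbb E\Big[\sum_{(z,w)\in\mathcal P_{h+1}}wf(z)\,\Big|\,\mathcal F_h\Big]=\sum_{i:\psi_i>0}w_i\sum_xp(x\mid z_i)f(z_ix). \tag{2}$$

This has three consequences. First, $W_h$ is a nonnegative supermartingale with $W_0=1$. Second, by induction, the ratio $Y_h=\widehat Z_h(\beta_h)/Z_h(\beta_h)$ satisfies $\mathbb EY_h\le1$. We set $Y_0=1$. Third,
$$M_h=\sum_iw_iV(z_i)/V_0$$
is a martingale with $M_0=1$, because (A2) forces $V(z_i)=0$ whenever $\psi_i=0$.

We claim that, whenever $\psi_i>0$,
$$\frac{V(z_i)}{V_0\psi_i}\le1+\kappa Y_h. \tag{3}$$
This is immediate for $h=0$. If $\psi_i=e^L$, it follows from $V\le1$ and $V_0\ge e^{-L}$. Otherwise $\psi_i\ge r(z_i)^{\beta_h}/\widehat Z_h(\beta_h)$, while (A2) gives $V(z_i)/V_0\le\kappa r(z_i)^{\beta_h}/Z_h(\beta_h)$. Dividing proves (3).

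The children are conditionally independent. By (A1), $\sum_xp(x\mid z)V(zx)^2\le CV(z)^2$. Hence
$$\operatorname{Var}(M_{h+1}\mid\mathcal F_h)\le\frac{CS_h}{N}\sum_{i:\psi_i>0}\frac{w_iV(z_i)^2}{\psi_iV_0^2}\le\frac{CS_h}{N}M_h(1+\kappa Y_h).$$

Let $\tau$ be the first $h$ with $M_h\ge2$ or $W_h>6$, and set $\tau=H$ if there is none. Summing the variances before $\tau$ gives
$$\mathbb E(M_\tau-1)^2\le\frac{2C\bar SH(1+\kappa)}{N}\le\frac16 .$$

The supermartingale maximal inequality gives $\Pr(\max_hW_h>6)\le1/6$. Outside this event, failure implies either $M_\tau\ge2$, or $\tau=H$ and $M_\tau=0$. In both cases $|M_\tau-1|\ge1$, which has probability at most $1/6$. ∎

### A.2 Envelope mass for one power

For the next two lemmas, delete the particles with a zero score and assume that some particle remains. Let $y_i$ be the log-score, or the vector of log-scores, of $z_i$. Define
$$A(\beta)=\ln\widehat Z_h(\beta),\qquad u_i(\beta)=\langle\beta,y_i\rangle-A(\beta).$$
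For every $\beta$, the numbers $w_ie^{u_i(\beta)}$ form a probability vector. Write $\mathbb E_\beta$ for expectation under it.

**Lemma 2 (One power).** *If $d=1$, $L\ge2$ and $W_h\le6$, then $S_h\le2\Gamma$.*

*Proof.* Sort the particles by decreasing score. Then $\widehat Z_h(\beta)\ge(w_1+\dots+w_i)r(z_i)^\beta$, so
$$S_h\le\sum_iw_i\min\Big\{e^L,\frac1{w_1+\dots+w_i}\Big\}\le\int_0^6\min\{e^L,1/s\}\,ds\le1+2L. \tag{4}$$

For a second estimate, note that $A'=\mathbb E_\beta y$ and $A''=\operatorname{Var}_\beta y$. Put $K=\mathbb E_\beta u=\beta A'-A$. Then
$$K'=\beta A''\ge0,\qquad \beta u_i'=u_i-K,\qquad K\ge-\ln\mathbb E_\beta e^{-u}\ge-\ln6,$$
where the last bound uses Jensen's inequality.

The function $\min\{e^L,e^{u_i(\beta)}\}$ is absolutely continuous. Its derivative is positive only where $K<u_i\le L$. It can therefore increase only on the interval $I=\{\beta\in[1,B]:K(\beta)<L\}$, and
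$$\psi_i\le e^{u_i(1)}+\int_Ie^{u_i}(y_i-A')_+\,d\beta .$$
Multiply by $w_i$ and sum. Since $\mathbb E_\beta(y-A')_+\le\frac12\sqrt{A''}$, Cauchy–Schwarz gives
$$S_h\le1+\frac12\int_I\sqrt{A''}\,d\beta\le1+\frac12\Big(\int_I(\beta+t)A''\,d\beta\Big)^{1/2}\Big(\int_1^B\frac{d\beta}{\beta+t}\Big)^{1/2}.$$

The last integral equals $\Delta$. Also $\int_I\beta A''=\int_IK'\le L+\ln6\le2L$. Finally $t\int_IA''\le L$, because either $t=0$ or $A'$ takes values in $[-X,0]$. Thus $S_h\le1+\frac12\sqrt{3L\Delta}$. Combining this with (4) proves the lemma. ∎

### A.3 Envelope mass for several powers

**Lemma 3 (Several powers).** *If $R=BX<\infty$, then $S_h\le e^{d/4}\big(2\lceil\sqrt R\rceil\big)^d$.*

*Proof.* Let $b_i$ maximize $u_i$ on $[1,B]^d$. For any particles $i,j$, we have $u_j(b_j)\ge u_j(b_i)$. Therefore
$$u_i(b_i)-u_i(b_j)\le u_i(b_i)-u_i(b_j)+u_j(b_j)-u_j(b_i)=\langle b_i-b_j,\,y_i-y_j\rangle .$$

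Put $\eta=\sqrt{X/B}$ and $s_i=\eta b_i+y_i/\eta$. The inner product above is at most $\|s_i-s_j\|^2/4$. All the $s_i$ lie in $[-\sqrt R,\sqrt R]^d$, which is covered by $(2\lceil\sqrt R\rceil)^d$ unit cubes.

Choose one particle $j$ in each occupied cube. Summing over the particles $i$ in that cube gives
$$\sum_iw_i\psi_i\le\sum_iw_ie^{u_i(b_i)}\le e^{d/4}\sum_iw_ie^{u_i(b_j)}\le e^{d/4}.$$
Summing over cubes completes the proof. ∎

Lemmas 1 and 2 prove the upper bound in Theorem 1. Lemmas 1 and 3 prove the upper bound in Theorem 2.

## Appendix B. Lower Bounds for Arbitrary Backtracking

Put $\lambda=\lfloor\log_2C\rfloor\ge2$ and $q=2^{-\lambda}$. Then $1/C\le q\le\min\{1/4,2/C\}$. We call $\sum_{z\in G}p(z)r(z)^\beta$ the *powered mass* of a set $G$ of prefixes.

### B.1 The ladder

A *selector* of length $H_0$ has $H_0$ steps, each a uniform string of $\lambda$ bits, and assigns scores to all its prefixes. It has $J$ disjoint sets of full-length prefixes, called *tracks*. Each track is specified by fixing some of the bits.

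Let $G_h^j$ be the set of length-$h$ prefixes consistent with track $j$. The selector has *loss* $D$ if each $j$ has a power $\beta^{(j)}\in[1,B]^d$ such that, for every $h\le H_0$, the scores are constant on $G_h^j$ and
$$\pi_h^{\beta^{(j)}}(G_h^j)\ge1/D .$$

**Lemma 4 (Ladder).** *Let $1\le B'\le B$, $b=\ln(B/B')$ and $0<\Lambda\le\min\{\lambda H_0-1,XB'\}$. There is a one-PRM selector of length $H_0$ and loss $11$ with*
$$J\ge\max\Big\{1,\ \tfrac12\sqrt{\Lambda\min\{\Lambda,b\}}\Big\}$$
*tracks. Its powers lie in $[B',B]$, and its nonzero scores lie in $[2^{-\Lambda/B'},1]\subseteq[R_{\min},1]$.*

*Proof.* Put $\bar b=\min\{\Lambda,b\}$. If $\bar b=0$, take $a=J=1$. Otherwise take
$$a=\Big\lceil\sqrt{\Lambda/\bar b}\Big\rceil,\qquad J=1+\Big\lfloor\tfrac12\sqrt{\Lambda\bar b}\Big\rfloor .$$
In both cases $U:=a(J-1)\le\Lambda$ and $(J-1)/a\le b$.

For $0\le j<J$, track $j$ consists of the strings that begin with $1^{aj}0$. Its power is $\beta^{(j)}=B'e^{j/a}\in[B',B]$. Define
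$$\nu(u)=\frac{a^2}{B'}\big(e^{-u/a^2}-e^{-U/a^2}\big).$$
On $[0,U]$ we have $0\le\nu\le U/B'\le\Lambda/B'\le X$.

A prefix that begins with $1^{aj}0$, where $0\le j<J$, has score $2^{-\nu(aj)}$. A prefix equal to $1^u$, where $u\le U$, has score $2^{-\nu(u)}$. All other prefixes have score zero. Scores are therefore constant on each $G_h^j$.

Fix $j$ and let $F(u)=u+\beta^{(j)}\nu(u)$. The prefix $1^u$ has powered mass at most $2^{-F(u)}$, with equality for $u\le U$. The prefixes beginning with $1^{ai}0$ have total powered mass $\frac12\,2^{-F(ai)}$. The function $F$ is convex, and
$$F(aj+s)-F(aj)=a^2\omega(s/a^2),\qquad \omega(v)=v+e^{-v}-1 .$$
So $F$ is minimized at $aj$. Since $\omega(v)\ge v^2/3$ for $|v|\le1$, we have $F(aj\pm a)-F(aj)\ge1/3$. By convexity, every further move of length $a$ away from $aj$ raises $F$ by at least $1/3$.

Put $\zeta=(1-2^{-1/3})^{-1}<5$, and suppose that $u=\lambda h$ bits have been generated.

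- If $u\le aj$, then $G_h^j=\{1^u\}$. The tracks that have already branched off have total powered mass at most $\frac\zeta2\,2^{-F(u)}$. The loss is at most $1+\zeta/2$.
- If $u>aj$, then $G_h^j$ has powered mass $\frac12\,2^{-F(aj)}$. All the tracks together have at most $2\zeta-1$ times this mass, and $1^u$ has at most twice this mass. The loss is at most $2\zeta+1<11$. ∎

For $d$ PRMs, concatenate $d$ ladders and let PRM $k$ read only the bits of ladder $k$. Probabilities and powered scores factor over the ladders. The result is a selector with $J^d$ tracks and loss $11^d$.

### B.2 The hard family

Assume (1). Fix a selector with length at most $H/4$, loss $D=11^d$ and $J$ tracks. Let $k=\lfloor\log_2(\kappa/4D)\rfloor\ge0$, and let $m$ be the largest integer with $9\cdot2^m\le H/2$. Then $2^m>H/36$. For $1\le s\le m$, put
$$\ell_s=8\cdot2^{m-s},\qquad \delta_s=7/\ell_s .$$

A trace has four parts, in this order.

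1. The selector.
2. A uniform string of $k$ *decoy bits*, generated in $\lceil k/\lambda\rceil$ steps of at most $\lambda$ bits each.
3. Stages $s=1,\dots,m$. Stage $s$ has one step that produces a uniform *label* in $\{1,2,3,4\}$, followed by $\ell_s$ steps that each produce a *survival bit*.
4. Deterministic padding, followed by a final survival bit at step $H$.

These parts fit, because their lengths without padding are at most $H/4$, $H/8+1$, $H/2$ and $1$.

A prefix is *alive* if it contains no survival bit equal to zero. After the selector, an alive prefix keeps the scores it had at the end of the selector. Every other prefix after the selector has zero scores.

The secret $\theta$ consists of a track, a decoy string and $m$ labels. There are $\mathcal N=J2^k4^m$ secrets. A prefix is *good* if it is alive and agrees with $\theta$ on all the track bits, decoy bits and labels that it contains.

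A survival bit that follows a good prefix in stage $s$ equals one with probability $q(1+\delta_s)<1/2$. Every other survival bit, including the final one, equals one with probability $q$. A complete trace is correct exactly when it is good. The scores do not depend on $\theta$.

**Lemma 5 (Admissibility).** *Every secret gives an instance satisfying (A1) and (A2), with the same power at every depth.*

*Proof.* Let $G_h$ be the set of good prefixes of length $h$. All members of $G_h$ have the same probability of producing a good child, and this probability is at least $q\ge1/C$. By backward induction, $V$ is a positive constant on $G_h$ and vanishes elsewhere. The same calculation gives (A1).

Use the power $\beta$ of the secret track. Both $V$ and the scores are constant on $G_h$. So on $G_h$, the ratio $\sigma_h/\pi_h^\beta$ equals
$$\chi_h=1/\pi_h^\beta(G_h).$$
In the selector, $\chi_h\le D$. The decoy bits preserve the total powered mass and divide the good mass by at most $2^k$. Until the first stage, we therefore have $\chi_h\le\chi^*:=D2^k$.

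Suppose that a stage starts with $\chi_h\le\chi^*$. Its label multiplies $\chi_h$ by four. Each survival step multiplies the good powered mass by $q(1+\delta_s)$ and the remaining powered mass by $q$. It thus divides $\chi_h-1$ by $1+\delta_s$.

By Bernoulli's inequality, $(1+\delta_s)^{\ell_s}\ge8$. Hence $\chi_h\le4\chi^*$ throughout the stage, and the stage ends with $\chi_h\le1+\chi^*/2\le\chi^*$. Padding changes nothing. By induction, $\chi_h\le4D2^k\le\kappa$ for all $h<H$. ∎

### B.3 Information per expansion

**Lemma 6 (Success bound).** *For a uniformly random secret, any algorithm using at most $n$ expansions succeeds with probability at most*
$$\frac{6nq}{\mathcal N}\le\frac{2^{17}D\,n}{\kappa CH^2J}.$$

*Proof.* Condition on the algorithm's random seed. Let $P_\theta$ be the law of its transcript on instance $\theta$, modified so that every complete trace is reported as incorrect. Let $E_\theta$ be the event that the transcript contains a good complete trace. The modified and actual runs agree until such a trace is generated. The actual success probability is therefore $P_\theta(E_\theta)$.

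Let $P_0$ be the transcript law when every survival bit equals one with probability $q$ and every complete trace is reported as incorrect. This law does not depend on $\theta$.

A complete trace is good for at most one secret, and only if its final bit equals one. Consequently
$$\frac1{\mathcal N}\sum_\theta P_0(E_\theta)\le\frac{nq}{\mathcal N}. \tag{5}$$

An expansion has different laws under $P_0$ and $P_\theta$ only when it generates a survival bit after a good prefix in some stage $s$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q(1+\delta_s))\big)\le\frac{q^2\delta_s^2}{q(1+\delta_s)(1-q(1+\delta_s))}\le2q\delta_s^2 .$$
Any fixed prefix containing $s$ labels is good for at most a fraction $1/(J2^k4^s)$ of the secrets. Averaged over secrets, the divergence contributed by one expansion is thus at most
$$\frac{2q\delta_s^2}{J2^k4^s}=\frac{98}{64}\cdot\frac q{\mathcal N}\le\frac{2q}{\mathcal N},$$
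whichever prefix is expanded. The chain rule takes expectations under $P_0$, so it yields
$$\frac1{\mathcal N}\sum_\theta\mathrm{KL}(P_0\,\|\,P_\theta)\le\frac{2nq}{\mathcal N}. \tag{6}$$

For any event $E$, the triangle inequality in $\ell^2$ and the bound $\|\sqrt{P_0}-\sqrt{P_\theta}\|_2^2\le\mathrm{KL}(P_0\|P_\theta)$ give
$$P_\theta(E)\le2P_0(E)+2\,\mathrm{KL}(P_0\,\|\,P_\theta).$$
Apply this to $E_\theta$ and average using (5) and (6). The result is $6nq/\mathcal N$. The second bound follows from $q\le2/C$, $2^k\ge\kappa/(8D)$ and $4^m\ge H^2/36^2$. ∎

### B.4 Proofs of the lower bounds

Take $H_0=\lfloor H/(4d)\rfloor$. Under (1), we have $H_0\ge\max\{32,H/(5d)\}$ and $\lambda\ge\frac12\log_2C$. These imply $\lambda H_0-1\ge L/(8d)$. Lemma 4 therefore applies with
$$\Lambda=\min\{L/(8d),\,XB'\}.$$
By Lemmas 5 and 6, it remains to choose $B'$ so that there are enough tracks.

*Proof of the lower bound in Theorem 1.* Take $B'=\max\{1,\min\{t,B/2\}\}$. There are three cases.

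1. If $t\le1$, then $B'=1$, $\Lambda=L/8$ and $b=\ln B\ge\Delta$.
2. If $1<t\le B/2$, then $B'=t$ and $\Lambda=L/8$. Moreover $\Delta\le\ln(1+B/t)\le2\ln(B/t)=2b$.
3. If $t>\max\{1,B/2\}$, then $B'=\max\{1,B/2\}$ and $XB'<L$. Hence $\Lambda\ge XB/16$, and $b=\min\{\ln B,\ln2\}\ge(B-1)/(2B)$. It follows that
   $$L\Delta\le L(B-1)/t=X(B-1)\le32\Lambda b .$$

In the first two cases, Lemma 4 gives $J=\Omega(\Gamma)$. In the third case it does so when $\Lambda\ge b$. If instead $\Lambda<b\le\ln2$, then $L\Delta<16$. In that event $\Gamma<5$, and $J\ge1$ suffices.

Lemma 6 now bounds the average success probability by $O\big(n/(\kappa CH^2\Gamma)\big)$. Some secret has success probability at most this average. ∎

*Proof of the lower bound in Theorem 2.* Take $B'=B/2$. Then $b=\ln2$ and $\Lambda\ge\min\{L,R\}/(8d)$. Each ladder has $\Omega(\sqrt\Lambda)$ tracks. The concatenation of $d$ ladders therefore has $\Omega_d\big(\min\{L,R\}^{d/2}\big)$ tracks, and Lemma 6 applies with $D=11^d$. ∎

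### B.5 Two extensions

**Strictly positive scores.** The consistency theorem in [1] excludes zero scores. If $R\ge3L$, we can replace every zero in the instances for Theorem 2 by $R_{\min}$, including when $d=1$.

All powers in those instances lie in $[B/2,B]$, so the replacement adds powered mass at most $e^{-R/2}$ at each depth. The good prefixes have probability at least $e^{-L}$ and powered score at least $2^{-2d\Lambda}\ge e^{-L/4}$. The replacement thus raises $\chi_h$ by at most one. The same lower bound holds with $\kappa+1$ in (A2) and all scores in $[R_{\min},1]$.

**Access to step probabilities.** Our model treats the generator as a sampler, as in [1]. Revealing its probabilities does not remove the lower bounds.

Replace each survival bit by a uniform symbol from an alphabet of size $A$. The symbol counts as one if it belongs to a subset of the required density, chosen uniformly and independently at each prefix. All the densities are rational, so this is possible for arbitrarily large $A$. The generator is now independent of $\theta$, and Lemma 5 is unchanged.

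Distinct symbols drawn at one prefix reveal bits sampled without replacement. A run of $n$ expansions can therefore be simulated on the original instance, by attaching fresh uniform symbols to the observed bits, with total variation error $O(n^2/A)$. Taking $A$ large preserves Lemma 6 up to an arbitrarily small additive error.
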